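\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Uniqueness and Safe Feature Elimination for Non-Negative Least-Squares with One Random Bit per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative least-squares (NNLS) problem with non-zero residual has a unique solution if its matrix is in general linear position.
This condition is intractable to check, and is usually justified by assuming continuously distributed entries, which no stored matrix has.
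We ask how much randomness is really needed.
Let the $m\times n$ matrix have independent entries, none of which takes any single value with probability above $\theta$.
An arbitrary floating-point matrix whose last bits are replaced by coin flips has $\theta=1/2$.
We prove that for every right-hand side, outside an event of exponentially small probability, a non-zero residual implies uniqueness as long as $n/m$ stays a fixed distance below $2/\theta-1$.
Below $1/\theta$, safe feature elimination also certifies the uniqueness.
Both thresholds are sharp, and between them general linear position can fail with probability tending to one.
Thus one random bit per entry gives a certificate up to $n=2m$ and uniqueness up to $n=3m$.
For random trailing bits we also bound the duality gap at which the certificate appears, independently of the condition number.
\end{abstract}

\section{Introduction}

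Safe feature elimination (SAFE) discards columns of a matrix that provably take no part in any solution of an optimization problem \cite{EVR,FGS}.
Folberth and Becker \cite{FB} developed it for non-negativity constraints and gave it a new use: once the surviving columns of an NNLS problem are linearly independent, the solution is certified to be unique.
Later work treats box constraints \cite{DSF} and bounds the number of iterations in terms of an unknown dual margin \cite{NFS}, but does not predict when the certificate will succeed.

The certificate was needed because the standard route to uniqueness was closed.
That route is a lemma of Slawski and Hein \cite[Lemma 5]{SH}.
If every $m$ columns of a wide $m\times n$ matrix are linearly independent, a property called general linear position (GLP), then a positive optimal value implies uniqueness.
GLP holds almost surely for continuously distributed entries \cite{Tib}, but it could not be checked for the $1681\times2822$ microscopy matrix of \cite{FB}.

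No matrix stored in a computer has continuously distributed entries.
What we can do, at a cost comparable to the rounding error already committed, is overwrite the last bit of each entry by a coin flip.
Is that much randomness enough to make the solution unique, and will SAFE be able to tell?

We answer this for all matrices with independent entries whose atoms have probability at most $\theta$.
Nothing is assumed about the means, scales or moments of the entries.
Fix a right-hand side.
Outside an exponentially unlikely event, a positive optimal value implies that SAFE certifies uniqueness when $n/m\le\alpha<1/\theta$ (Theorem \ref{thm:cert}), and that the solution is unique when $n/m\le\alpha<2/\theta-1$ (Theorem \ref{thm:unique}).
For noisy right-hand sides SAFE reaches the second threshold too.
If the columns are identically distributed, the second threshold becomes $2/\theta$.
All three constants are optimal, and for $\theta=1/2$ they are $2$, $3$ and $4$.
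For random trailing bits and $\alpha<1/\theta$, the certificate appears at a relative duality gap that is polynomial in the precision and in $1/m$ (Theorem \ref{thm:gap}).

The closest earlier results concern the rank of discrete random matrices \cite{KKS,BVW,Tik,HKSS}, including recent bounds under the same hypothesis on atoms \cite{Pol}.
A union bound turns a strong enough singularity estimate into GLP.
In this way Karingula and Lovett \cite{KL} obtain GLP for uniform integer entries from an alphabet of size $(Cn/m)^{C}$; see \cite{FSSZ} for independence of column subsets of sign matrices.
No argument through GLP can reach our uniqueness threshold, because GLP can fail as soon as $n/m$ exceeds $1/\theta$.
Stochastic rounding is known to give tall matrices full column rank under suitable conditions \cite{DBMID}.
The isolation lemma \cite{MVV} and smoothed analysis \cite{ST} give unique optimizers, but use about $\log n$ random bits per coefficient or continuous noise.
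The phase transition at $n=2m$ noted in \cite{FB} is a different phenomenon: it concerns whether the optimal value is positive for sign-symmetric matrices in GLP \cite{Wen,DT}.

Our proof has two steps.
The swapping method of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, with a leave-one-out argument as in \cite{MVV,ST}, shows that failure requires the residual to be supported on a bounded number of rows.
Those rows select a random $\theta$-fraction of the columns, which must then fit all other rows exactly.
We bound the probability of this with McMullen's upper bound theorem, following an idea of Wagner and Welzl \cite{WW}.

Section \ref{sec:prelim} sets up the problem and the random model, and Section \ref{sec:subspaces} collects facts about subspaces spanned by columns.
Sections \ref{sec:cert} and \ref{sec:unique} prove the thresholds for certification and for uniqueness.
Section \ref{sec:gap} bounds the duality gap, and Section \ref{sec:examples} gives examples attaining the thresholds.

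\section{Preliminaries}
\label{sec:prelim}

Let $A$ be an $m\times n$ matrix with columns $a_j$, and let $A_S$ be its submatrix with columns in $S$.
We call $S$ independent if these columns are linearly independent.
The NNLS problem is
\begin{equation}
\label{eq:nnls}
p^\ast=\min_{x\ge0}\ \tfrac12\|Ax-b\|^2 .
\end{equation}
All solutions $x^\ast$ have the same residual $\nu^\ast=Ax^\ast-b$, which is the dual optimal point.
It satisfies $A^T\nu^\ast\ge0$, and every solution is supported in the \emph{active set}
$$
E=\{j:\langle a_j,\nu^\ast\rangle=0\}.
$$
By Carath\'eodory's theorem some solution has independent support; we call it \emph{basic}.
Deleting a column outside the support of a solution leaves $\nu^\ast$ unchanged.

A feasible primal-dual pair $\hat x,\hat\nu$ with duality gap $\epsilon$ satisfies $\|\hat\nu-\nu^\ast\|\le\sqrt{2\epsilon}$, and the rule of \cite{FB} eliminates column $j$ if $\langle a_j,\hat\nu\rangle>\sqrt{2\epsilon}\,\|a_j\|$.
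Every active column survives, and every survivor satisfies
\begin{equation}
\label{eq:survivor}
0\le\langle a_j,\nu^\ast\rangle\le2\sqrt{2\epsilon}\,\|a_j\| .
\end{equation}
For small $\epsilon$ the set of survivors is therefore exactly $E$.
So SAFE eventually certifies uniqueness if and only if $E$ is independent, in which case we call \eqref{eq:nnls} \emph{certifiable}.

For a real random variable $Z$ put $Q(Z)=\sup_y\Prob(Z=y)$.
A random vector or matrix is \emph{$\theta$-diffuse} if its entries are independent and each has $Q\le\theta$.
The main example is a \emph{dithered} matrix
\begin{equation}
\label{eq:dither}
A_{ij}=c_{ij}+\eta_{ij}\xi_{ij},\qquad \xi_{ij}\text{ i.i.d. uniform on }\{0,\dots,q-1\},
\end{equation}
with arbitrary fixed $c_{ij}$ and $\eta_{ij}\ne0$, for which $\theta=1/q$.
Randomizing the last $t$ bits of a fixed-point or floating-point matrix gives $q=2^t$.

In Sections \ref{sec:subspaces}--\ref{sec:gap} we make three standing assumptions:
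\begin{itemize}
\item $0<\theta<1$ and $\alpha\ge1$ are constants, and $n\le\alpha m$;
\item $A$ is $\theta$-diffuse;
\item $b$ is fixed, or independent of $A$ and conditioned on.
\end{itemize}
An event is \emph{negligible} if its probability is at most $e^{-cm}$ for $m\ge m_0$, and its complement holds \emph{with overwhelming probability}.
Here $c>0$ and $m_0$ depend only on the named constants, and not on $b$ or on the laws of the entries.
A \emph{$\theta$-random subset} contains each index independently with probability $\theta$.

We use two classical inequalities.
If $X\in\reals^m$ is $\theta$-diffuse and $H$ is a fixed subspace, then
\begin{equation}
\label{eq:odlyzko}
\Prob(X\in H)\le\theta^{m-\dim H},
\end{equation}
because on $H$ some $\dim H$ coordinates determine the others \cite{Odl}.
If $Z_1,\dots,Z_k$ are independent and $Q(Z_i)\le\lambda<1$, then
\begin{equation}
\label{eq:kesten}
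Q(Z_1+\dots+Z_k)\le\frac{C_0\lambda}{\sqrt{k(1-\lambda)}}
\end{equation}
for an absolute constant $C_0$.
This is Kesten's inequality \cite{Kes} with the interval lengths sent to zero.
Note also that adding an independent term to a random variable cannot increase $Q$.

\section{Subspaces Spanned by the Columns}
\label{sec:subspaces}

The lemmas in this section adapt standard arguments from the study of singularity probabilities \cite{KKS,TV06}; for related comparison inequalities see \cite{HKSS,Pol}.
We prove them because we need bounds that hold for all sets of columns at once.

\begin{lemma}
\label{lem:circuits}
Fix $0<\delta<1$.
With overwhelming probability, every set of at most $(1-\delta)m$ columns is independent.
\end{lemma}
\begin{proof}
A minimal dependent set of $k$ columns has a one-dimensional kernel, spanned by a vector with no zero entry, and some $k-1$ rows determine this kernel.
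Given those rows, the other rows are orthogonal to the vector independently, each with probability at most $\min\{\theta,C_1/\sqrt k\}$, where $C_1=C_0/\sqrt{1-\theta}$.
The failure probability is thus at most
$$
\sum_{1\le k\le(1-\delta)m}\binom nk\binom m{k-1}\min\{\theta,C_1/\sqrt k\}^{m-k}.
$$
The terms with $k\le\sqrt m$ contribute at most $\theta^{m}e^{o(m)}$, and the rest at most $2^{n+m}(C_1m^{-1/4})^{\delta m}$.
\end{proof}

For a fixed subspace $H\subseteq\reals^m$ define
$$
\rho(H)=\max_j\Prob(a_j\in H),\qquad R(H)=\{i:e_i\notin H\},
$$
where $e_i$ is the $i$th coordinate vector.
The set $R(H)$ is the union of the supports of the vectors in $H^\perp$.
When $H$ is random, $\rho(H)$ means this deterministic function evaluated at $H$.

Given a random vector $X$ and an independent copy $X'$, the \emph{$\mu$-thinning} of $X$ is obtained from $X-X'$ by keeping each coordinate independently with probability $\mu$ and setting the others to zero.

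\begin{lemma}
\label{lem:thin}
For every $K\ge1$ there are $\mu\in(0,1)$ and an integer $U$, depending only on $K$ and $\theta$, with the following property.
If $X$ is $\theta$-diffuse, $Y$ is its $\mu$-thinning, and $|R(H)|\ge U$, then $\Prob(Y\in H)\ge K\,\Prob(X\in H)$.
\end{lemma}
\begin{proof}
Let $\mu=1/(4k)$ for an integer $k\ge32C_0^2K^2$, and put $\pi=\Prob(Y\in H)>0$.
By Fubini's theorem, almost every $v\in H^\perp$ has support $R(H)$ and satisfies $\Prob(\langle Y,v\rangle=0)=\pi$.
Fix such a $v$.

Assign each coordinate independently and uniformly to one of $4k$ blocks.
Given the partition, let $Z_t$ be the sum of $v_iX_i$ over block $t$, and let $\pi_t=\sum_z\Prob(Z_t=z)^2$.
This is the probability that two independent copies of $Z_t$ agree, so $\Ex\,\pi_t=\pi$.
By Markov's inequality, the average of the $\pi_t$ is at most $2\pi$ with probability at least $1/2$.
If $U$ is large, then with probability greater than $1/2$ every block contains so many indices of $R(H)$ that $Q(Z_t)\le1/2$, by \eqref{eq:kesten}.
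Fix a partition with both properties.

At least $2k$ blocks have $\pi_t\le4\pi$; form $k$ disjoint pairs from them.
For each pair the Cauchy--Schwarz inequality gives $Q(Z_t+Z_{t'})\le\sqrt{\pi_t\pi_{t'}}\le4\pi$, and also $Q(Z_t+Z_{t'})\le1/2$.
Applying \eqref{eq:kesten} to the $k$ pair sums,
$$
\Prob(X\in H)\le Q(\langle X,v\rangle)\le\frac{4C_0\pi}{\sqrt{k/2}}\le\frac\pi K .
$$
\end{proof}

\begin{lemma}
\label{lem:swap}
There are $c_1>0$ and an integer $U$, depending only on $\theta$ and $\alpha$, such that with overwhelming probability every subspace $H$ spanned by columns of $A$ satisfies
$$
\rho(H)\le e^{-c_1m}\qquad\text{or}\qquad|R(H)|<U .
$$
\end{lemma}
\begin{proof}
Let $s=\lfloor m/2\rfloor$, and choose $K=K(\alpha)$ so that $n2^{n+m}(K-1)^{-s}\le e^{-m}$ for large $m$.
Take $\mu$ and $U$ from Lemma \ref{lem:thin}.
The $\mu$-thinning of a column is $\theta'$-diffuse, where $\theta'=1-\mu(1-\theta)\ge\theta$.
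Define $c_1$ by $e^{-c_1}=\sqrt{\theta'}$, and call $H$ \emph{bad} if it violates both alternatives.
By \eqref{eq:odlyzko}, a bad subspace has dimension greater than $m/2$.

Fix a set $J$ with $m/2<|J|\le m$ and an index $l$.
Let $\mathcal B$ be the event that $J$ is independent, $H=\spn A_J$ is bad, and the maximum defining $\rho(H)$ is attained at $l$.
Independently of $A$, draw i.i.d. vectors $Y_1,\dots,Y_s$ from the law of the $\mu$-thinning of $a_l$.
Let $\mathcal G$ be the event that they are linearly independent and lie in $H$.

Condition on an $A$ in $\mathcal B$ and on $Y_1,\dots,Y_{t-1}$.
By Lemma \ref{lem:thin} and \eqref{eq:odlyzko}, $Y_t$ lies in $H$ but outside the span of its predecessors with probability at least $K\rho(H)-e^{-c_1m}\ge(K-1)\rho(H)$.
Hence
$$
\Prob(\mathcal B)\le(K-1)^{-s}\,\Ex\big[\mathbf 1_{\mathcal B\cap\mathcal G}\,\rho(H)^{-s}\big].
$$
On $\mathcal B\cap\mathcal G$ there is a set $I\subseteq J$ of size $|J|-s$ such that $H$ equals $H_I=\spn(Y_1,\dots,Y_s,A_I)$.
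In particular the $s$ columns indexed by $J\setminus I$ lie in $H_I$.
For fixed $I$, given the $Y_t$ and $A_I$, this has probability at most $\rho(H_I)^s$.
So each $I$ contributes at most $1$ to the expectation, and $\Prob(\mathcal B)\le2^m(K-1)^{-s}$.
Summing over $J$ and $l$ finishes the proof.
\end{proof}

\section{When Will Feature Elimination Certify Uniqueness?}
\label{sec:cert}

GLP concerns every set of $m$ columns, while the certificate concerns only the set $E$.
We first identify the one way in which $E$ can plausibly be dependent.
For a set $R$ of rows and a set $W$ of columns with $|W|<|R|$, define
$$
T_{R,W}=\big\{j:(a_j)_R\in\spn\{(a_w)_R:w\in W\}\big\},
$$
where $(a_j)_R$ is the restriction of $a_j$ to $R$.
This set depends only on the rows in $R$.
Given the vectors $(a_w)_R$, the indices $j\notin W$ belong to it independently, each with probability at most $\theta$, by \eqref{eq:odlyzko}.
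So for fixed $R$ and $W$ there is a coupling in which
\begin{equation}
\label{eq:couple}
T_{R,W}\subseteq W\cup T,
\end{equation}
where $T$ is a $\theta$-random subset of $\{1,\dots,n\}$ independent of the rows outside $R$.

\begin{lemma}
\label{lem:structure}
Let $U$ be as in Lemma \ref{lem:swap}.
With overwhelming probability the following holds.
If $p^\ast>0$ and $E$ is dependent, then $|E|\ge m-U$, and there are $R$ and $W$ with $|W|<|R|<U$ such that $\nu^\ast$ vanishes outside $R$ and $E\subseteq T_{R,W}$.
\end{lemma}
\begin{proof}
Let $H^{(j)}$ be the span of the active columns of the problem with column $j$ deleted.
It is independent of $a_j$, so
$$
\Prob\big(a_j\in H^{(j)}\text{ and }\rho(H^{(j)})\le e^{-c_1m}\text{ for some }j\big)\le ne^{-c_1m}.
$$
Discard this event and the exceptional event of Lemma \ref{lem:swap}.

Suppose that $p^\ast>0$ and $E$ is dependent, and put $H=\spn A_E$.
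Extend the support of a basic solution to a maximal independent subset $J$ of $E$, and pick $j\in E\setminus J$.
Deleting column $j$ does not change $\nu^\ast$, so the new active set is $E\setminus\{j\}$, which contains $J$.
Thus $H^{(j)}=H$, and this subspace contains $a_j$.
It follows that $\rho(H)>e^{-c_1m}$, so $R=R(H)$ has fewer than $U$ elements.

The subspace $H$ contains $e_i$ for every $i\notin R$.
Hence $|E|\ge\dim H\ge m-U$, and $\nu^\ast\in H^\perp$ vanishes outside $R$.
The vectors $(a_l)_R$ with $l\in E$ are orthogonal to $(\nu^\ast)_R\ne0$, so fewer than $|R|$ of them span the rest.
Let $W$ be their indices.
\end{proof}

\begin{theorem}
\label{thm:cert}
With overwhelming probability:
\begin{enumerate}
\item[(i)] for any $\alpha$, if $\nu^\ast$ has at least $U$ non-zero entries, then \eqref{eq:nnls} is certifiable;
\item[(ii)] for $\alpha<1/\theta$, if $p^\ast>0$, then \eqref{eq:nnls} is certifiable.
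\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is contained in Lemma \ref{lem:structure}.
By the same lemma, a failure of (ii) requires $|T_{R,W}|\ge m-U$ for one of $m^{O(1)}$ pairs $(R,W)$, up to a negligible event.
By \eqref{eq:couple}, each pair contributes at most $\Prob(\Bin(n,\theta)\ge m-2U)$.
Since $\theta\alpha<1$, this is exponentially small by Hoeffding's inequality.
\end{proof}

The hypothesis of (i) can be verified without solving the problem exactly, since $|\hat\nu_i|>\sqrt{2\epsilon}$ implies $\nu^\ast_i\ne0$.
By a union bound, a single draw of $A$ serves exponentially many right-hand sides, provided they do not depend on that draw.

\section{Uniqueness Beyond General Linear Position}
\label{sec:unique}

When $\theta n>m$, the set $T_{R,W}$ may well be dependent.
But a second solution requires more: the columns in $T_{R,W}$ must reproduce the rows of $b$ outside $R$ with non-negative coefficients.
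We now bound the probability that a random set of columns can do so.

\subsection{Non-Negative Solutions Supported in a Random Set}

Let $P$ be a simple $\ell$-dimensional polytope with at most $\ell+r$ facets.
Fix a linear functional taking distinct values at its vertices, and let $h_i$ count the vertices with exactly $i$ descending edges.
The Dehn--Sommerville relations and the upper bound theorem \cite{McM}, \cite[Chapter 8]{Zie} state that
\begin{equation}
\label{eq:ubt}
h_i=h_{\ell-i},\qquad h_i\le\binom{r+i-1}{i}.
\end{equation}
The next lemma is a version, for random subsets, of the argument that Wagner and Welzl \cite{WW} use for i.i.d. points.

\begin{lemma}
\label{lem:generic}
Let $M$ be an $r\times N$ matrix, and let $P=\{x\ge0:Mx=z\}$ be non-empty and bounded.
Suppose that $z$ lies in no proper subspace of $\reals^r$ spanned by columns of $M$.
Then a $\theta$-random set $T$ of columns contains the support of a point of $P$ with probability at most
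$$
2\,\Prob\big(\Bin(\lfloor(N+r)/2\rfloor,\theta)\ge r\big).
$$
\end{lemma}
\begin{proof}
Every vertex of $P$ has exactly $r$ positive coordinates.
So $P$ is simple of dimension $\ell=N-r$, it has at most $N$ facets, and the edges at a vertex correspond to its $\ell$ zero coordinates.

The points of $P$ supported in $T$ form a face, which has a unique lowest vertex if it is non-empty.
A given vertex plays this role exactly when $T$ contains its support and avoids the coordinates of its descending edges.
The probability in question therefore equals $\sum_ih_i\theta^r(1-\theta)^i$.
By \eqref{eq:ubt} this is at most
$$
2\sum_{i\le\ell/2}\binom{r+i-1}{i}\theta^r(1-\theta)^i .
$$
The last sum is the probability that Bernoulli trials with parameter $\theta$ produce their $r$th success by time $r+\lfloor\ell/2\rfloor=\lfloor(N+r)/2\rfloor$.
\end{proof}

To cover every $b$ we must allow degenerate and unbounded systems.
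Given a $d\times n$ matrix $B$ and $y\in\reals^d$, say that a set of columns is \emph{$k$-capturing} if it contains the support $S$ of some $x\ge0$ with $Bx=y$ and $\rank B_S\ge d-k$.
Supersets of $k$-capturing sets are $k$-capturing.

\begin{lemma}
\label{lem:capture}
Fix $B$, $y$, $k$ and a set $W$ of columns, and let $T$ be $\theta$-random.
Then
\begin{equation}
\label{eq:capture}
\Prob(W\cup T\text{ is $k$-capturing})\le
2\,\theta^{-|W|-k-1}\Bigg[\sum_{i\le k}\binom{n+1}{i}\Bigg]\,
\Prob\big(\Bin(\lfloor(n+d)/2\rfloor+1,\theta)\ge d-k\big).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that some set is $k$-capturing.
Delete redundant equations from $Bx=y$, leaving $d'$ independent rows with $d-k\le d'\le d$.
This changes neither the solutions nor the ranks of sets of columns.
Choose one witness $x$ for each $k$-capturing set, and a number $\Lambda$ exceeding all their $1$-norms.
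Add a variable $x_0\ge0$ and the equation $x_0+x_1+\dots+x_n=\Lambda$.
The new system $Mx=z$ has $r=d'+1$ independent rows and $N=n+1$ columns.
Each witness extends to a solution whose support $S'=S\cup\{0\}$ has $\rank M_{S'}\ge r-k$.

The cone generated by the columns of $M$ has non-empty interior.
Choose $\zeta$ in this cone and outside every proper subspace spanned by columns.
The line $z+t\zeta$ meets each such subspace at most once.
So for all small $t>0$ the polytope $P_t=\{x\ge0:Mx=z+t\zeta\}$ satisfies the hypotheses of Lemma \ref{lem:generic}.

Take an extended witness $x$ with support $S'$.
The quotient of $\reals^r$ by $\spn M_{S'}$ has dimension at most $k$.
Carath\'eodory's theorem in this quotient gives $\zeta=Mw$, where $w$ is non-negative outside $S'$ and is supported in $S'\cup F$ for some $|F|\le k$.
Then $x+tw\in P_t$ for small $t$.
There are finitely many witnesses, so one $t$ works for all of them.

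Thus, if $W\cup T$ is $k$-capturing, then $T\cup W\cup\{0\}\cup F$ supports a point of $P_t$ for some $|F|\le k$.
For fixed $F$, this set is distributed as a $\theta$-random subset of $\{0,\dots,n\}$ conditioned to contain $W\cup\{0\}\cup F$.
The conditioning event has probability at least $\theta^{|W|+k+1}$.
Apply Lemma \ref{lem:generic} and sum over $F$.
\end{proof}

\subsection{The Uniqueness Threshold}

\begin{theorem}
\label{thm:unique}
Suppose that $\alpha<2/\theta-1$.
With overwhelming probability, if $p^\ast>0$, then \eqref{eq:nnls} has a unique solution.
If the columns of $A$ are identically distributed, the same holds for $\alpha<2/\theta$.
\end{theorem}
\begin{proof}
Let $\delta>0$ be a small constant, put $k=\lceil\delta m\rceil+1$, and discard the exceptional events of Lemmas \ref{lem:circuits} and \ref{lem:structure}.
Suppose that $p^\ast>0$ and there are two distinct solutions.
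Their midpoint $x$ is a solution whose support $S\subseteq E$ is dependent.
By Lemma \ref{lem:circuits}, $\rank A_S\ge m-k$.

Take $R$ and $W$ from Lemma \ref{lem:structure}.
Let $B$ and $y$ consist of the $d=m-|R|$ rows of $A$ and $b$ outside $R$.
The residual vanishes on these rows, so $Bx=y$, and $\rank B_S\ge d-k$.
Hence $T_{R,W}$ is $k$-capturing for $B$ and $y$.
There are only $m^{O(1)}$ pairs $(R,W)$, so it suffices to show that this event is negligible for each fixed pair.

Condition on $B$ and apply \eqref{eq:couple} and \eqref{eq:capture}.
The binomial variable in \eqref{eq:capture} has mean at most $\theta(\alpha+1)m/2+1$, while $d-k\ge(1-\delta)m-U-2$.
Our hypothesis says that $\theta(\alpha+1)/2<1$.
By Hoeffding's inequality, the binomial probability is at most $e^{-c_2m}$ for large $m$, with the same $c_2>0$ for all sufficiently small $\delta$.
The product of the other factors in \eqref{eq:capture} is $\exp(O(\delta\log(1/\delta))m)$.
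For small $\delta$ it is at most $e^{c_2m/2}$, which proves the first claim.

Now let the columns be identically distributed, and choose $\theta\alpha<\tau<\tau'<2$.
The columns of $B$ are i.i.d. and independent of $T_{R,W}$.
By \eqref{eq:couple}, $|T_{R,W}|\le\tau m$ with overwhelming probability.
It therefore suffices to bound the probability $\phi$ that a set of $\lfloor\tau m\rfloor$ i.i.d. columns with this law is $k$-capturing.
Choose an integer $L>2$ with $\tau'(L+1)/(2L)<1$.
Draw $Lm$ such columns and keep each with probability $\tau'/L$.
For large $m$, at least $\tau m$ are kept with probability at least $1/2$, so the kept set is $k$-capturing with probability at least $\phi/2$.
The preceding paragraph, with $(L,\tau'/L)$ in place of $(\alpha,\theta)$, shows that this probability is exponentially small when $\delta$ is small.
\end{proof}

\begin{corollary}
\label{cor:noisy}
If $b$ has a density and is independent of $A$, then both claims of Theorem \ref{thm:unique} hold with ``has a unique solution'' replaced by ``is certifiable''.
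\end{corollary}
\begin{proof}
Fix $A$, and let $\Pi_S$ be the orthogonal projection onto $(\spn A_S)^\perp$.
For almost every $b$, and all $S$ and $j$, the equality $\langle a_j,\Pi_Sb\rangle=0$ holds only if $a_j\in\spn A_S$.
Suppose that the solution is unique and has support $S$.
Then $S$ is independent and $\nu^\ast=-\Pi_Sb$, so every active column lies in $\spn A_S$.
If some $j\in E$ were outside $S$, we could move a small weight onto $a_j$ and obtain a second solution.
Hence $E=S$.
\end{proof}

\section{How Small Must the Duality Gap Be?}
\label{sec:gap}

Theorem \ref{thm:cert} says only that the certificate appears eventually.
For dithered matrices we now show that the number of correct digits required is at most a constant multiple of the number of digits needed to store $A$ in fixed point, plus $O(\log m)$.

We use the following case of a theorem of Tao and Vu \cite[Theorem 3.2]{TV08}.
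Let $\xi_1,\dots,\xi_m$ be i.i.d. uniform on $\{0,\dots,q-1\}$, let $\beta\ge\exp(-m^{1/20})$ and $\sigma=m^{-O(1)}$, and let $m$ be large.
Then the unit vectors $w$ with $\sup_y\Prob(|\sum_iw_i\xi_i-y|\le\beta)\ge\sigma$ can be covered by at most
\begin{equation}
\label{eq:net}
m^{-2m/5}\sigma^{-m}+e^{o(m)}
\end{equation}
balls of radius $\beta$ in the $\infty$-norm.
The pigeonholing over scales in the proof below also follows \cite{TV08}.

\begin{theorem}
\label{thm:gap}
Fix integers $q\ge2$ and $D\ge1$, and let $\alpha<q$.
Let $A$ be dithered as in \eqref{eq:dither} and scaled so that always $\|a_j\|\le1$.
Suppose that $u\le|\eta_{ij}|\le1$ for all $i,j$, where $\exp(-m^{1/30})\le u\le1/m$.
There is a constant $C=C(D)$ such that, for large $m$, the following holds with probability at least $1-m^{-D}$.
If $p^\ast>0$, then every feasible primal-dual pair with duality gap
$$
\epsilon\le u^{C}p^\ast
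$$
leaves an independent set of survivors, and so certifies uniqueness.
\end{theorem}
\begin{proof}
Let $L=10(D+2)$, $C=8L+10$ and $\beta_t=u^{4t}$.
Choose $0<\delta\le1/L$ with $\alpha/q<1-\delta$.
For a fixed unit vector $\nu$ put
$$
\sigma_t(\nu)=\max_j\sup_y\Prob\big(|\langle a_j,\nu\rangle-y|\le\beta_t\big).
$$
Some coordinate has $|\nu_i|\ge m^{-1/2}$, and the $q$ values of $A_{ij}\nu_i$ are then more than $2\beta_1$ apart.
Hence $\sigma_t(\nu)\le1/q$ for all $t\ge1$.
Call $\nu$ \emph{rich} if $\sigma_{L+1}(\nu)\ge m^{-D-2}$.
We claim that, with overwhelming probability, no rich $\nu$ satisfies
\begin{equation}
\label{eq:near}
|\langle a_l,\nu\rangle|\le\beta_{L+1}\quad\text{for at least $(1-\delta)m$ indices }l .
\end{equation}

Each rich $\nu$ has a scale $t\in\{1,\dots,L\}$ with $\sigma_t(\nu)\le m^{1/10}\sigma_{t+1}(\nu)$, since otherwise $\sigma_1(\nu)>1$.
Sort the rich vectors into $O(m\log m)$ classes according to this $t$, a column $j$ attaining $\sigma_{t+1}(\nu)$, and the power of two $\sigma$ with $\sigma\le\sigma_{t+1}(\nu)<2\sigma$.

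Fix a class and let $\Delta=\operatorname{diag}(\eta_{1j},\dots,\eta_{mj})$.
Since $\|\Delta\nu\|\ge u$, the vectors $w=\Delta\nu/\|\Delta\nu\|$ are covered as in \eqref{eq:net} with $\beta=\beta_{t+1}/u$.
We recover $\nu$ by normalizing $\Delta^{-1}w$, which has norm at least $1$, so the map $w\mapsto\nu$ is $(1/u)$-Lipschitz.
The class thus splits into groups, no more numerous than \eqref{eq:net}, of Euclidean diameter at most $2\sqrt m\,\beta_{t+1}/u^2\le\beta_t/2$.
Choose one representative $\nu'$ from each group.

If a member of a group satisfies \eqref{eq:near}, then $|\langle a_l,\nu'\rangle|\le\beta_t$ for at least $(1-\delta)m$ indices.
The columns satisfy this inequality independently, each with probability at most $\min\{1/q,\,2m^{1/10}\sigma\}$.
The probability for one group is therefore at most $e^{-cm}$ by Hoeffding's inequality, and also at most $2^n(2m^{1/10}\sigma)^{(1-\delta)m}$.
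Multiply the first term of \eqref{eq:net} by the second bound and the second term by the first.
As $\sigma^{-\delta}\le2m^{1/10}$, the probability for the whole class is at most
$$
2^{n+2m}m^{-m/5}+e^{o(m)-cm}.
$$
This proves the claim.

Discard the exceptional events of the claim and of Lemma \ref{lem:circuits}.
Suppose that $p^\ast>0$ and some pair with $\epsilon\le u^Cp^\ast$ leaves a dependent set of survivors.
Put $\nu=\nu^\ast/\|\nu^\ast\|$.
By \eqref{eq:survivor} and $\|\nu^\ast\|^2=2p^\ast$, every survivor $l$ has $|\langle a_l,\nu\rangle|\le2u^{C/2}\le\beta_{L+1}$.
There are more than $(1-\delta)m$ survivors, so $\nu$ is not rich.

Some survivor $l$ lies outside the support of a basic solution, because that support is independent.
Then $\nu$ equals the normalized residual $\nu^{(l)}$ of the problem with column $l$ deleted.
For each fixed $l$, the vector $\nu^{(l)}$ depends only on the other columns.
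So the probability that it is defined, is not rich, and has $|\langle a_l,\nu^{(l)}\rangle|\le\beta_{L+1}$ is at most $m^{-D-2}$.
Summing over $l$ and adding the discarded events gives at most $m^{-D}$ for large $m$.
\end{proof}

\section{Sharpness of the Thresholds -- Examples}
\label{sec:examples}

Let $\xi_{ij}\in[0,1]$ be i.i.d. with $\Prob(\xi_{ij}=0)=Q(\xi_{ij})=\theta$.
For $\theta=1/q$ they may be uniform on $\{0,1/q,\dots,(q-1)/q\}$.
Put $T=\{j:\xi_{1j}=0\}$, which is a $\theta$-random set.

\subsection{A Dithered Integer Matrix}

For $n\ge m\ge3$ define
$$
\gamma_j=(-1)^j(1,j,\dots,j^{m-3}),\qquad
a_j=(0,1,\gamma_j)^T+\eta\,(\xi_{1j},\dots,\xi_{mj})^T .
$$
The $\gamma_j$ form the alternating configuration familiar from Gale duals of cyclic polytopes \cite{Zie}.
The matrix $A$ is $\theta$-diffuse, and for the uniform choice of $\xi_{ij}$ it has the form \eqref{eq:dither}.

\begin{theorem}
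\label{thm:sharp}
For sufficiently small $\eta>0$, depending on $m$ and $n$, the following hold.
\begin{enumerate}
\item[(i)] For $b=-e_1$ we have $p^\ast>0$ and the solution is unique.
With probability at least $\Prob(\Bin(n,\theta)\ge m)$, the problem is not certifiable and $A$ is not in GLP.
\item[(ii)] For every $b$ in a neighborhood of $e_2-e_1$ we have $p^\ast>0$.
With probability at least $\Prob(\Bin(\lfloor(n+m)/2\rfloor,\theta)\ge m)$, the solution is not unique.
\end{enumerate}
\end{theorem}
\begin{proof}
The first row of $A$ is non-negative.
So if $b_1<0$, then $p^\ast\ge b_1^2/2>0$, and any $x\ge0$ with residual $|b_1|e_1$ is optimal.

For $b=-e_1$ this shows that $x=0$ is optimal, $\nu^\ast=e_1$ and $E=T$.
The second row is positive, so there is no other solution.
The columns in $T$ lie in a hyperplane, so any $m$ of them are dependent.
This proves (i).

For (ii), let $j_1<\dots<j_{m-1}$ alternate in parity.
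The divided-difference weights $w_i=\prod_{l\ne i}(j_i-j_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $m-3$.
Hence $\sum_i|w_i|\gamma_{j_i}=0$.
By the Vandermonde determinant, this is the only linear relation among the $\gamma_{j_i}$ up to scale.
The vectors $(1,\gamma_{j_i})$ therefore form a basis of $\reals^{m-1}$ in which $(1,0,\dots,0)$ has strictly positive coordinates.
This property survives small perturbations of the basis and of the target, uniformly over the finitely many such sequences.

Consequently, for small $\eta$ and $b$ near $e_2-e_1$, every sequence of $m-1$ elements of $T$ that alternates in parity is the support of a solution.
If $T$ contains such a sequence of length $m$, its first and last $m-1$ terms give two different solutions.

To find one, extend $T$ to a $\theta$-random set of positive integers.
Put $j_0=0$, and let $j_i$ be the first element of $T$ among $j_{i-1}+1,\,j_{i-1}+3,\dots$.
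The increments are $2G_i-1$, where the $G_i\ge1$ are independent geometric variables with parameter $\theta$.
So $j_m\le n$ exactly when $G_1+\dots+G_m\le(n+m)/2$, which has the stated probability.
\end{proof}

As $m\to\infty$ with $n/m\to\alpha$, the probability in (i) tends to one if $\alpha>1/\theta$, and the probability in (ii) tends to one if $\alpha>2/\theta-1$.
Thus the threshold $1/\theta$ in Theorems \ref{thm:cert} and \ref{thm:gap} is optimal, and so is the threshold $2/\theta-1$ in Theorem \ref{thm:unique} and Corollary \ref{cor:noisy}.

\subsection{Identically Distributed Columns}

Let the first row of $A$ be $(\xi_{1j})$, let the other entries be independent standard normal variables, and let $b_1<0$.
By Wendel's theorem \cite{Wen}, $t$ standard normal vectors fail to positively span $\reals^{m-1}$ with probability $\Prob(\Bin(t-1,1/2)\le m-2)$.
If $n/m\to\alpha>2/\theta$, then $|T|/m\to\theta\alpha>2$ in probability.
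So with probability tending to one the columns in $T$ positively span $e_1^\perp$.
Then $p^\ast=b_1^2/2>0$ and the solution set contains a ray.
Hence the threshold $2/\theta$ is optimal as well.

\section{Conclusions}

Continuous randomness is far more than NNLS uniqueness requires.
Randomizing the last $t$ bits of any matrix makes a non-zero residual imply uniqueness up to aspect ratio $2^{t+1}-1$, with overwhelming probability for each right-hand side.
Up to aspect ratio $2^t$, SAFE certifies this at a duality gap that does not depend on the conditioning.
Neither range can be extended.

The microscopy matrix of \cite{FB} has aspect ratio about $1.68$, inside the range covered by one bit.
Our constants are not explicit, however, so we claim no numerical guarantee at $m=1681$.
The results also describe the dithered problem, and say nothing about uniqueness before dithering.
Natural next steps are to find practical constants, to extend Theorem \ref{thm:gap} to noisy right-hand sides between the two thresholds, and to determine the corresponding thresholds for the lasso.

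\end{document}
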